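# Learning Reachability Functions from Logarithmically Many Simulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reachability function is learned once from simulations and then predicts the reachable set of a new initial set. We determine how the number of simulations must grow with the dimension $n$ when the initial sets are random boxes and the system is an arbitrary black box. We require the predictions to be accurate, and to be no more conservative than the exact template hull of the true reachable set. For boxes with uniformly distributed centers and radii, fixed accuracy, and a fixed number of templates, $\Theta(\log n)$ simulations are necessary and sufficient. The bound assumes only that the simulator is measurable, and it does not depend on the time horizon. For regular product families of boxes there is a dichotomy: $O(\log n)$ simulations suffice if the one-dimensional intervals satisfy an overlap condition, and $2^{\Omega(n)}$ are needed otherwise.

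**Keywords:** Reachability analysis · Data-driven methods · Sample complexity

## 1 Introduction

Monitors and planners need reachable sets of one system from many initial sets. Sun and Mitra [1] proposed to pay for these computations once. Their tool NeuReach learns from simulations a *reachability function* $R$, which maps an initial set $\mathcal X_0$ and a time $t$ to an estimate of the reachset. They bound its error by the training loss plus a term that depends on the size and Lipschitz constant of the model. As they point out, this gives no guarantee on conservatism. Since a large enough set is always accurate, a basic question remains: how many simulations does an accurate *and tight* reachability function cost?

One would expect the cost to be exponential. In dimension $n$, a fresh random box almost certainly contains none of the simulated initial states unless there are exponentially many of them. If the simulator is arbitrary, trajectories starting outside a box place no constraint on those starting inside.

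We show that, for most boxes, logarithmically many simulations nevertheless suffice. For any target region, a bounded number of a box's sides are enough to recognize almost every box that cannot reach the target, while overlooking few trajectories that do. This holds even if the simulator depends on every coordinate, and these sides can be found cheaply.

**Contributions.** (1) We give a learner that controls both error and conservatism for every measurable simulator with $O(\log n)$ simulations (Theorem 1). (2) We verify its hypotheses for boxes with uniform centers and radii, as in the F-16 benchmark of [1] (Proposition 1). (3) We show that $\log n$ is optimal, that the cost is exponential without overlap, and that estimating the *probability* of reaching a target costs $\Omega(n)$ (Theorem 3).

## 2 Related work

**Data-driven reachability.** Scenario optimization and related methods give probabilistic coverage for a fixed initial distribution [3,4,5]. A new initial set requires new samples. Geometric guarantees need regularity of the system [6]. Liu et al. [7] show that recovering one reachset to Hausdorff distance $r$ from independent samples takes roughly $(e^{LT}/r)^n$ of them, for $L$-Lipschitz dynamics and horizon $T$. We use the probabilistic error of [1], so that lower bound does not apply.

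**Reusing simulations.** DryVR [2] learns a sensitivity bound of a prescribed form, and NeuReach [1] learns an ellipsoid-valued network. We know of no earlier subexponential bound that controls both the error and the conservatism of a reachability function for arbitrary simulators.

**Analysis on product spaces.** Our structural result, Theorem 2, is a relative of the "It Ain't Over Till It's Over" theorem [8,9]. Its closest predecessor is the theorem of Dinur, Friedgut and Regev [10] that independent sets in graph powers are almost contained in sets depending on few coordinates. Friedgut and Regev [11, Theorem 2.1] give a two-function version with polynomial bounds. Those results concern a fixed finite reversible Markov chain. We need continuous intervals and a set of coordinates that can be found from few simulations, so we give a direct proof. It uses the replacement method as in [8] and reverse hypercontractivity [12].

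The learner adapts pick-and-freeze sensitivity estimation [16] and low-degree regression [14]. Logarithmic sample bounds are known for learning bounded functions of low degree [15]. Here the unknown function is unrestricted.

## 3 Problem setup

A simulator is a Borel map $\xi:\mathbb R^n\times[0,T]\to\mathcal Y$, where $\mathcal Y$ is the state space or a projection of it. One simulation returns $\xi(x,\cdot)$. Query times follow an arbitrary distribution $P_2$, independently of the initial set.

**Initial sets.** Let $(Q_i,x_i)$, $i=1,\dots,n$, be independent pairs of known law, where $Q_i$ is a random compact interval and $x_i\in Q_i$. The initial set is $\mathcal X_0=Q_1\times\dots\times Q_n$, and the initial state is $x=(x_1,\dots,x_n)$. We call the $Q_i$ the *sides*. Let $\mu_i$ be the law of $x_i$, let $\mu=\bigotimes_i\mu_i$, and define
$$(A_ih)(Q_i)=\mathbb E[h(x_i)\mid Q_i].$$
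We use two hypotheses, with constants $B>0$, $0<\beta\le1$ and $0<\rho<1$ common to all coordinates.

- **(H1) Regularity.** There are nested partitions of the line into $2^\ell$ cells of $\mu_i$-measure $2^{-\ell}$, for $\ell=0,1,\dots$, whose conditional expectations $\Pi_\ell$ satisfy $\|A_i(h-\Pi_\ell h)\|_2\le B2^{-\beta\ell}\|h\|_2$ for all $h\in L^2(\mu_i)$.
- **(H2) Overlap.** $\operatorname{Var}(A_ih)\le\rho^2\operatorname{Var}(h)$ for all $h\in L^2(\mu_i)$.

Both concern the user's one-dimensional query distributions, and neither involves the system. The main example is the *uniform family*. There $Q_i=[c_i-r_i,c_i+r_i]$ with independent $c_i\sim\mathsf{Unif}[0,1]$ and $r_i\sim\mathsf{Unif}[r_-,r_+]$, where $0\le r_-\le r_+$ and $r_+>0$, and $x_i$ is uniform on $Q_i$.

**Representation of reachsets.** Fix Borel *templates* $\varphi_1,\dots,\varphi_m:\mathcal Y\to\mathbb R$. The learner returns offsets $b_j(\mathcal X_0,t)\in[-\infty,\infty)$, which are evaluated without further simulation and define
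$$R(\mathcal X_0,t)=\{y:\varphi_j(y)\le b_j(\mathcal X_0,t)\text{ for all }j\}.$$
We measure its error and conservatism by
$$\operatorname{err}(R)=\Pr_{\mathcal X_0,t,x}[\xi(x,t)\notin R(\mathcal X_0,t)],$$
$$\operatorname{con}(R)=\Pr_{\mathcal X_0,t}\Big[\exists j:\ b_j(\mathcal X_0,t)>\sup_{x'\in\mathcal X_0}\varphi_j(\xi(x',t))\Big].$$
The first is the error defined in [1]. The suprema in the second are universally measurable. Outside a fraction $\operatorname{con}(R)$ of queries, $R(\mathcal X_0,t)$ is contained in *every* sound over-approximation expressible with these templates.

Throughout, $\log$ is binary. The letters $C,c$ denote positive constants that depend only on the one-dimensional query distributions, and in Section 4 only on $B,\beta,\rho$.

## 4 Design of the learner

### 4.1 Reachability with screening and regression

The basic task is to report whether a box meets an unknown set $Z\subseteq\mathbb R^n$, given values of $g=\mathbf 1_Z$. We select a few coordinates and regress on them.

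**Random coarsening.** Let $j_0\ge0$ be the least integer such that
$$\frac{B^22^{-2\beta j_0}}{\rho(1-2^{-\beta})}\le\sqrt\rho-\rho. \tag{1}$$
Draw independent levels $L_i\in\{0,1,\dots\}$ with
$$\Pr[L_i>j]=w_j:=\rho\min\{1,2^{-\beta(j-j_0)}\}\qquad(j\ge0).$$
Let $V_i$ consist of $L_i$ and the level-$L_i$ cell containing $x_i$. With probability $1-\rho$ we have $L_i=0$, and then $V_i$ reveals nothing about $x_i$. Put $\lambda=\rho^{1/4}$ and $\Lambda=1/(1-\lambda^2)$.

**The test for one set.** Given $\alpha\in(0,1/2]$, let $\tau=\alpha^{C_0}$, with $C_0$ from Theorem 2. Let $d$, and then $\ell$, be the least positive integers with $\rho^d\le\alpha^2/2$ and $dB2^{-\beta\ell}\le\alpha^2/2$.

(i) *Screen.* Repeat $N_1$ times: draw $x\sim\mu$ and its coarsening $V$, and draw an independent $x'$ from the conditional law of $x$ given $V$. For every $i$, average
$$g(x)g(x')\Big(1-\frac{\mathbf 1[L_i=0]}{1-\rho}\Big). \tag{2}$$
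Let $J$ be the set of coordinates whose average is at least $\tau/2$. If $|J|>4\Lambda/\tau$, replace $J$ by $\emptyset$.

(ii) *Regress.* For each $i\in J$, take an orthonormal basis of the level-$\ell$ step functions that contains the constant $1$. Let $\mathcal B$ be the set of products of these functions with at most $d$ nonconstant factors. For $\chi\in\mathcal B$, let $\hat g_\chi$ be the average of $g\chi$ over $N_2$ fresh samples from $\mu$. Set
$$\hat F(\mathcal X_0)=\sum_{\chi\in\mathcal B}\hat g_\chi\,\mathbb E[\chi(x)\mid\mathcal X_0].$$
Each conditional expectation is a product of known one-dimensional averages.

(iii) *Report.* Flag $Z$ as reachable from $\mathcal X_0$ if $\hat F(\mathcal X_0)>2\alpha$.

**The reachability function.** Draw a separate pilot sample from $\mu$, whose size $N_0$ is a multiple of an integer $\nu$. For a time $t$ and a template $j$, write $Y(x)=\varphi_j(\xi(x,t))$. For $a=1,\dots,\nu$, let $y_a$ be the $(aN_0/\nu)$-th smallest pilot value of $Y$, and run the test on $Z_a=\{Y\ge y_a\}$. Return $b_j(\mathcal X_0,t)=y_a$ for the largest flagged $a$, or $y_0=-\infty$ if none is flagged.

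All times, templates and thresholds share the same $N_0+2N_1+N_2$ simulations. Their initial states are chosen before any output is seen.

### 4.2 Probabilistic correctness and tightness

**Theorem 1.** *Assume (H1) and (H2). For all $n,m\ge1$ and $\epsilon,\delta\in(0,1/2]$, the parameters can be chosen so that the learner makes at most*
$$(m/\epsilon)^{C}\log(n/\delta)+(m/\epsilon)^{C\log(m/\epsilon)}\log(1/\delta)$$
*simulations and, for every simulator, with probability at least $1-\delta$ returns $R$ with*
$$\operatorname{err}(R)\le\epsilon\qquad\text{and}\qquad\operatorname{con}(R)\le\epsilon.$$
*For each $t$, the function $R(\cdot,t)$ reads at most $(m/\epsilon)^C$ sides of the box.*

Different templates give different guarantees, each on a $1-\epsilon$ fraction of queries.

- With plus and minus the output coordinates as templates, $R$ lies inside the exact bounding box of the reachset. For fixed $\epsilon$ and $\delta$, this costs $O(\log n)$ simulations for a fixed number of outputs, and $n^{O(\log n)}$ for all $n$ state variables.
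- Suppose $\mathcal Y$ is partitioned into $m$ cells of diameter at most $\eta$, and the templates are their indicators. Then $R$ lies in the $\eta$-neighborhood of the reachset, which may be nonconvex. The smallest ellipsoid enclosing $R$ also has error at most $\epsilon$, and its volume is at most that of any ellipsoid containing this neighborhood.
- The output may be the indicator that the entire trajectory violates a specification. The result is then a monitor for which both missed violations and alarms on completely safe boxes have probability at most $\epsilon$.

Randomized simulators are covered too. Treat the seed as a further coordinate whose side is always $[0,1]$, for which both hypotheses hold trivially.

The rest of this section proves the theorem.

### 4.3 Three inequalities

For one coordinate, with the index omitted, define
$$Sh=\mathbb E[h(x)\mid V],\qquad Kh=\mathbb Eh+\lambda^{-1}(Ah-\mathbb Eh).$$
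On any probability space, let $U_\theta h=\theta h+(1-\theta)\mathbb Eh$. All these operators preserve constants and means, and
$$A=U_\lambda K. \tag{3}$$
The operators $A$ and $S$ preserve nonnegativity, but $K$ need not. When applied to a function of several coordinates, each symbol denotes the tensor product.

**Lemma 1.** *In one coordinate, $\operatorname{Var}(Ah)\le\operatorname{Var}(Kh)\le\operatorname{Var}(Sh)\le\rho\operatorname{Var}(h)$.*

*Proof.* Assume $\mathbb Eh=0$, and put $\Delta_j=\Pi_{j+1}-\Pi_j$. By orthogonality,
$$\|Sh\|_2^2=\sum_jw_j\|\Delta_jh\|_2^2\le\rho\|h\|_2^2.$$
By (H1), $A\Pi_\ell h\to Ah$ and $\|A\Delta_jh\|_2\le B2^{-\beta j}\|\Delta_jh\|_2$. Using (H2), Cauchy–Schwarz and (1), we get
$$\begin{aligned}\|Ah\|_2&\le\rho\|\Pi_{j_0}h\|_2+\sum_{j\ge j_0}B2^{-\beta j}\|\Delta_jh\|_2\\&\le\Big(\rho+\sum_{j\ge j_0}\frac{B^22^{-2\beta j}}{w_j}\Big)^{1/2}\|Sh\|_2\le\lambda\|Sh\|_2.\end{aligned}$$
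Since $Kh=Ah/\lambda$, the claim follows. □

The next lemma uses the classical principle, going back to Glimm [18], that a spectral gap and an $L^2\to L^p$ bound imply hypercontractivity.

**Lemma 2.** *There is $q\in(2,3]$, depending only on $B,\beta,\rho$, such that every $M=\bigotimes_iM_i$ with $M_i\in\{A_i,S_i,K_i\}$ satisfies $\|Mh\|_q\le\|U_\lambda h\|_2$.*

*Proof.* Consider one coordinate, and put $p=2+\beta$. A level-$\ell$ step function $f$ satisfies $\|f\|_\infty\le2^{\ell/2}\|f\|_2$. Hence
$$\|Sh\|_p^p\le\sum_\ell\Pr[L=\ell]\,2^{\beta\ell/2}\|h\|_2^p\le C\|h\|_2^p,$$
$$\|A\Delta_jh\|_p^p\le\|A\Delta_jh\|_2^2\,\|\Delta_jh\|_\infty^\beta\le B^22^{-2\beta j}2^{\beta(j+1)/2}\|h\|_2^p.$$
Taking $p$-th roots in the second bound and summing over $j$ shows that $A$, and hence $K$, is also bounded from $L^2$ to $L^p$.

Let $h$ be nonconstant, put $a=\mathbb Eh$ and $\sigma^2=\lambda^2\operatorname{Var}h$, and normalize so that $\|U_\lambda h\|_2^2=a^2+\sigma^2=1$. Then $Mh=a+\sigma z$, where $\mathbb Ez=0$, $\mathbb Ez^2\le\sqrt\rho$ and $\|z\|_p\le C$. For $2<q<p$, Taylor's theorem gives
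$$\mathbb E|a+\sigma z|^q\le|a|^q+\tfrac{q(q-1)}2\,\sigma^2\,\mathbb E\big[z^2(1+|z|)^{q-2}\big].$$
By Hölder's inequality with $\theta=(q-2)/\beta$, the last expectation is at most $\rho^{(1-\theta)/2}(1+C)^{p\theta}$. This tends to $\sqrt\rho<1$ as $q\downarrow2$. So for some fixed $q>2$ the right side is at most $a^2+\sigma^2=1$.

Thus each $M_iU_\lambda^{-1}$ has norm at most $1$ from $L^2$ to $L^q$. This passes to tensor products: apply the bounds one coordinate at a time, exchanging the $L^q$ and $L^2$ norms by Minkowski's integral inequality, which applies since $q\ge2$. □

The third inequality is a case of reverse hypercontractivity, due to Mossel, Oleszkiewicz and Sen [12]. We include a proof.

**Lemma 3.** *Let $s=1-\sqrt\lambda$. On any finite product of probability spaces, nonnegative $f_1,f_2\in L^2$ satisfy*
$$\mathbb E[f_1U_\lambda f_2]\ge(\mathbb Ef_1^s)^{1/s}(\mathbb Ef_2^s)^{1/s}.$$

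*Proof.* Put $\theta=1-s$. We first show that for $y\ge0$,
$$\ln(\theta y+s)\ge(y^s-1)/s-s(y-1). \tag{4}$$
Equality holds at $y=1$. With $z=\theta y+s$, the derivative of the left side minus the right side is $\theta/z+s-y^{-\theta}$. For $y\ge1$ it is nonnegative, since $\theta/z+s\ge z^{-\theta}\ge y^{-\theta}$. For $0<y\le1$ it is nonpositive, since $\theta/z+s\le1/z\le y^{-\theta}$. This proves (4).

In one coordinate, if $f\geq0$ and $\mathbb Ef=1$, then (4) gives
$$\mathbb E\ln U_\theta f\ge(\mathbb Ef^s-1)/s\ge s^{-1}\ln\mathbb Ef^s.$$
By scaling, the inequality between the outer terms holds whenever $\mathbb Ef>0$. Jensen's inequality now gives
$$\mathbb E[f_1U_\lambda f_2]=\mathbb E[U_\theta f_1\,U_\theta f_2]\ge\exp(\mathbb E\ln U_\theta f_1+\mathbb E\ln U_\theta f_2),$$
which proves the one-coordinate case. In general, $\mathbb E[f_1U_\lambda f_2]=\mathbb E[f_1(y)f_2(y')]$ for independent pairs $(y_i,y_i')$. Apply the one-coordinate case to the last pair, and then apply induction to the functions $(\mathbb E_{\rm last}f_j^s)^{1/s}$. □

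### 4.4 A few sides explain unreachability

Fix a Borel function $g:\mathbb R^n\to[0,1]$. For $J\subseteq\{1,\dots,n\}$ and $Q_J=(Q_i)_{i\in J}$, put
$$F=Ag=\mathbb E[g(x)\mid\mathcal X_0],\qquad F_J=\mathbb E[g(x)\mid Q_J].$$
Let $D_i$ be the identity minus averaging over coordinate $i$. It commutes with the tensor products above. Define the *influence* $I_i=\|D_iSg\|_2^2$, and let $v_i=\|D_iU_\lambda g\|_2^2$.

We use the orthogonal Efron–Stein decomposition $g=\sum_Wg_W$ [13, Chapter 8]. Here $g_W$ depends only on the coordinates in $W$ and has mean zero in each of them. By Lemma 1 and $\rho\le\lambda^2$,
$$I_i\le v_i,\qquad\sum_iv_i=\sum_W|W|\lambda^{2|W|}\|g_W\|_2^2\le\Lambda. \tag{5}$$

**Theorem 2.** *There is $C_0=C_0(B,\beta,\rho)$ with the following property. Let $\alpha\in(0,1/2]$ and $\tau=\alpha^{C_0}$. If $J$ contains every $i$ with $I_i>\tau$, then*
$$\Pr[F\le\tau\ \text{ and }\ F_J\ge\alpha]\le\alpha.$$

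By (5), at most $\Lambda/\tau$ coordinates are required. The functions $F$ and $F_J$ may be far apart. The theorem says only that $F_J$ is small on nearly all boxes where $F$ almost vanishes, which is what tightness requires.

*Proof.* Let $G$ be obtained from $g$ by applying $A_i$ for $i\in J$ and $K_i$ for $i\notin J$. By (3), $F=UG$, where $U$ applies $U_\lambda$ to the coordinates outside $J$. Write $G=G_+-G_-$ for the positive and negative parts. We show that $G_-$ is negligible, and then apply Lemma 3 to $G_+$.

*Step 1: the negative part.* Put $\kappa=1+q/2\in(2,3)$ and $\gamma=(q-2)/4$. Let $M$ be any tensor product as in Lemma 2. Applying Lemma 1 one coordinate at a time gives $\|D_iMg\|_2^2\le I_i$. Lemma 2 gives $\|D_iMg\|_q^2\le v_i$. For $i\notin J$ we have $I_i\le\min\{\tau,v_i\}$, so Cauchy–Schwarz yields
$$\mathbb E|D_iMg|^\kappa\le I_i^{1/2}v_i^{q/4}\le\tau^\gamma v_i. \tag{6}$$

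Let $\psi(z)=\max\{-z,0\}^\kappa$. Its second derivative is nonnegative and is $(\kappa-2)$-Hölder with constant $\kappa(\kappa-1)$. Therefore
$$\big|\psi(a+z)-\psi(a)-\psi'(a)z-\tfrac12\psi''(a)z^2\big|\le|z|^\kappa.$$
For a function $h$ of one coordinate, $Kh$ and $Sh$ have the same mean $a$, and $\operatorname{Var}(Kh)\le\operatorname{Var}(Sh)$. Hence
$$\mathbb E\psi(Kh)\le\mathbb E\psi(Sh)+\mathbb E|Kh-a|^\kappa+\mathbb E|Sh-a|^\kappa. \tag{7}$$

Start with the function obtained from $g$ by applying $A_i$ on $J$ and $S_i$ elsewhere. It is nonnegative, so $\psi$ vanishes on it. Replace $S_i$ by $K_i$ for one $i\notin J$ at a time, and apply (7) with the other variables fixed. By (6), each replacement increases the expectation of $\psi$ by at most $2\tau^\gamma v_i$. The final function is $G$. So (5) gives $\mathbb E\psi(G)\le2\Lambda\tau^\gamma$, and
$$\mathbb EG_-\le(2\Lambda\tau^\gamma)^{1/\kappa}. \tag{8}$$

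*Step 2: the positive part.* Fix $Q_J$ with $F_J\ge\alpha$. We have $\mathbb E[G\mid Q_J]=F_J$. We also have $\mathbb E[G^2\mid Q_J]\le1$, since $G$ is obtained by applying $L^2$ contractions to a $[0,1]$-valued function of the remaining coordinates. Thus
$$\alpha/2\le\mathbb E\big[G\,\mathbf 1[G\ge\alpha/2]\mid Q_J\big]\le\Pr[G\ge\alpha/2\mid Q_J]^{1/2}.$$
It follows that $\mathbb E[G_+^s\mid Q_J]^{1/s}\ge(\alpha/2)^{1+2/s}$.

Let $\mathcal E=\{F\le\tau,\ F_J\ge\alpha\}$. Apply Lemma 3 to $\mathbf 1_{\mathcal E}$ and $G_+$ conditionally on $Q_J$, and then average over $Q_J$ using Jensen's inequality. This gives
$$(\alpha/2)^{1+2/s}\Pr[\mathcal E]^{1/s}\le\mathbb E[\mathbf 1_{\mathcal E}UG_+]=\mathbb E[\mathbf 1_{\mathcal E}F]+\mathbb E[\mathbf 1_{\mathcal E}UG_-]\le\tau+\mathbb EG_-.$$
By (8), a large enough $C_0$ makes the right side at most $(\alpha/2)^{1+2/s}\alpha^{1/s}$ for all $\alpha\le1/2$. □

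### 4.5 Analysis of the learner

**Lemma 4.** *Let $\alpha,\delta'\in(0,1/2]$. There are $N_1\le\alpha^{-C}\log(n/\delta')$ and $N_2\le\alpha^{-C\log(1/\alpha)}\log(1/\delta')$ such that, for every Borel set $Z$, with probability at least $1-\delta'$ the learned test satisfies*
$$\Pr[x\in Z,\ Z\text{ is not flagged}]\le3\alpha,\qquad\Pr[\mathcal X_0\cap Z=\emptyset,\ Z\text{ is flagged}]\le2\alpha.$$

*Proof. Screening.* Given $V$, the states $x,x'$ are independent and identically distributed. Hence $\mathbb E[g(x)g(x')]=\|Sg\|_2^2$. When $L_i=0$, the value of $Sg$ equals its average over $V_i$. Hence
$$\mathbb E[g(x)g(x')\mid L_i=0]=\|Sg\|_2^2-I_i.$$
So (2) has mean $I_i$, and its absolute value is at most $1/(1-\rho)$. By Hoeffding's inequality, $C\tau^{-2}\log(n/\delta')$ pairs estimate all the $I_i$ to within $\tau/4$, with probability at least $1-\delta'/2$.

On this event, every $i$ with $I_i>\tau$ is selected, and every selected $i$ has $I_i\ge\tau/4$. By (5), at most $4\Lambda/\tau$ coordinates are selected. So $J$ is not discarded, and Theorem 2 applies to it.

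*Regression.* Condition on $J$, and let $\bar g$ be the orthogonal projection of $g$ onto the span of $\mathcal B$. Then
$$F_J-A\bar g=\sum_{W\subseteq J,\ |W|>d}Ag_W+\sum_{W\subseteq J,\ |W|\le d}A(g_W-\Pi_\ell g_W).$$
The summands are orthogonal. By (H2), those in the first sum have norm at most $\rho^d\|g_W\|_2$. By (H1), telescoping over the coordinates of $W$, those in the second have norm at most $dB2^{-\beta\ell}\|g_W\|_2$. Therefore $\|F_J-A\bar g\|_2\le\alpha^2/2$.

Since $d,\ell\le C\log(1/\alpha)$, we have
$$|\mathcal B|\le H:=(1+4\Lambda2^\ell/\tau)^d\le\alpha^{-C\log(1/\alpha)}.$$
Each $\chi\in\mathcal B$ is bounded by $2^{\ell d/2}$. By Hoeffding's inequality, $C2^{\ell d}H\alpha^{-4}\log(H/\delta')$ samples estimate every coefficient $\mathbb E[g\chi]$ to within $\alpha^2/(2\sqrt H)$, with probability at least $1-\delta'/2$. As $A$ is an $L^2$ contraction, we then have $\|\hat F-F_J\|_2\le\alpha^2$.

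*The two bounds.* Since $\hat F$ depends only on $Q_J$,
$$\Pr[x\in Z,\ \hat F\le2\alpha]=\mathbb E\big[F_J\mathbf 1[\hat F\le2\alpha]\big]\le2\alpha+\alpha^2.$$
If $\mathcal X_0\cap Z=\emptyset$, then $F=0$. Theorem 2 and Chebyshev's inequality give
$$\Pr[F=0,\ \hat F>2\alpha]\le\Pr[F=0,\ F_J\ge\alpha]+\Pr[|\hat F-F_J|>\alpha]\le\alpha+\alpha^2.\qquad□$$

*Proof of Theorem 1.* Let $\nu$ be the least positive integer with $(3/\nu)^{(q-2)/(2q)}\le\epsilon/(4m)$. Set
$$\alpha=\frac{\epsilon}{12m\nu},\qquad\delta'=\frac{\epsilon\delta}{2m(\nu+1)},\qquad N_0=\nu^2\lceil\ln(2/\delta')\rceil,$$
and take $N_1,N_2$ from Lemma 4. Since $\nu\le(m/\epsilon)^C$, the number of simulations is as claimed. For each $t$, the output reads at most $4\Lambda m\nu/\tau\le(m/\epsilon)^C$ sides.

Fix $t$ and $j$. Put $y_{\nu+1}=\infty$, and consider the disjoint gaps $\Gamma_a=\{x:y_a<Y(x)<y_{a+1}\}$ for $0\le a\le\nu$. Each has empirical mass at most $1/\nu$ in the pilot sample. The Dvoretzky–Kiefer–Wolfowitz inequality [17] says that an empirical distribution function on $N_0$ samples is uniformly within $u$ of the true one, except with probability $2e^{-2N_0u^2}$. Taking $u=1/\nu$, all gaps have $\mu(\Gamma_a)\le3/\nu$, except with probability $\delta'$.

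The pilot sample is independent of the other samples, so Lemma 4 applies to each $Z_a$. Suppose that the gap bound and the conclusions of Lemma 4 all hold. Let $a^*=a^*(\mathcal X_0)$ be the largest flagged index, or $0$ if there is none.

If $b_j>\sup_{\mathcal X_0}Y$, then $a^*\geq1$, and $Z_{a^*}$ is flagged and disjoint from $\mathcal X_0$. This has probability at most $2\alpha\nu\le\epsilon/(2m)$.

If $Y(x)>b_j$, then $x$ lies either in the unflagged set $Z_{a^*+1}$ (with $a^*<\nu$) or in $\Gamma_{a^*}$. The first event has probability at most $3\alpha\nu=\epsilon/(4m)$. In the second, the gap depends on the box, so we use Lemma 2:
$$\begin{aligned}\Pr[x\in\Gamma_{a^*}]&\le\mathbb E\max_aA\mathbf 1_{\Gamma_a}\le\Big(\sum_a\|A\mathbf 1_{\Gamma_a}\|_q^q\Big)^{1/q}\\&\le\Big(\sum_a\mu(\Gamma_a)^{q/2}\Big)^{1/q}\le(3/\nu)^{(q-2)/(2q)}\le\frac\epsilon{4m}.\end{aligned}$$

Now sum over the templates. For each fixed $t$, error and conservatism at time $t$ are both at most $\epsilon/2$, except with probability $m(\nu+1)\delta'=\epsilon\delta/2$ over training. By Fubini's theorem and Markov's inequality, with probability at least $1-\delta$ the exceptional times have $P_2$-measure at most $\epsilon/2$. Averaging over $t$ completes the proof. □

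## 5 The benchmark family and optimality

### 5.1 Boxes with uniform centers and radii

After rescaling, each side in the F-16 benchmark of [1] is drawn from a uniform family with $r_-=0$. We draw the initial state uniformly from the box, as in the problem setup of [1]. The experiments there sample its boundary.

**Proposition 1.** *The uniform family satisfies (H1) and (H2), with $\beta=1/30$ and with $B,\rho$ depending only on $r_-,r_+$.*

*Proof.* In one coordinate, $\mu$ has density
$$p(x)=\mathbb E_r\frac{|[x-r,x+r]\cap[0,1]|}{2r}$$
on $\Omega=(-r_+,1+r_+)$. It satisfies
$$|p(x)-p(x')|\le\mathbb E\min\{1,|x-x'|/(2r)\}\le C|x-x'|^{1/2}.$$
Use the dyadic quantile intervals as cells, and put $\eta=2^{-\ell/15}$. By enlarging $B$, we may assume that $\ell$ is large.

Let $x\in\Omega$ be at distance at least $\eta$ from both ends. With probability at least $\eta/(2r_+)$ we have $r\ge r_+-\eta/2$, and then $|[x-r,x+r]\cap[0,1]|\ge\eta/2$. So $p(x)\ge c\eta^2$. Call a cell *inner* if it lies in this region, and *outer* otherwise. Inner cells have length at most $C\eta^{13}$. Outer cells lie within $2\eta$ of an end.

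Let $\|h\|_2\le1$ and $\Pi_\ell h=0$. Split $h=h_{\rm out}+h_{\rm in}$ according to the cells. An interval meeting an outer cell has $r\ge r_+/2$, so outer cells occupy at most a $C\eta$ fraction of it. Cauchy–Schwarz gives $(Ah_{\rm out})^2\le C\eta A(h^2)$, and so $\|Ah_{\rm out}\|_2^2\le C\eta$.

For the inner part, $\int h_{\rm in}^2\,dx\le C\eta^{-2}$. Given $r$, the state has density at most $1$. Also $\Pr[r<\eta^3]\le\eta^3/r_+$. So radii below $\eta^3$ contribute at most $C\eta$ to $\|Ah_{\rm in}\|_2^2$.

Suppose now that $r\ge\eta^3$. On an inner cell $I$ we have $\int_Ihp\,dx=0$, so for any $x_I\in I$,
$$\Big|\int_Ih\,dx\Big|=\Big|\int_Ih\Big(1-\frac p{p(x_I)}\Big)dx\Big|\le C\eta^{9/2}\int_I|h|\,dx.$$
Since $\int|h_{\rm in}|\,dx\le C/\eta$, the cells contained in $Q$ contribute at most $C\eta^{7/2}$ to $|\int_Qh_{\rm in}\,dx|$. At most two cells are partly covered, and by Cauchy–Schwarz they contribute at most $C\eta^{11/2}$. Dividing by $2r$ gives $|Ah_{\rm in}|\le C\eta^{1/2}$. Altogether $\|Ah\|_2\le C\eta^{1/2}=C2^{-\ell/30}$, which proves (H1).

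By (H1), $A$ is a norm limit of finite-rank operators, so it is compact. If (H2) failed for every $\rho<1$, some nonzero mean-zero $h$ would satisfy $\|Ah\|_2=\|h\|_2$. Then $\mathbb E\operatorname{Var}(h(x)\mid Q)=0$, so $h$ is almost everywhere constant on almost every $Q$. Each point of $\Omega$ is interior to $Q$ with positive probability. Hence $h$ is almost everywhere constant near each point, and therefore on the connected set $\Omega$. This is a contradiction. □

### 5.2 Lower bounds

The following bounds hold for randomized, adaptive learners that must work for every simulator. They use one template and one query time.

**Theorem 3.**

*(a) For the uniform family with $r_-<1/2$, there is $c>0$ such that the following holds for $\epsilon\le c$ and $n\ge1/\epsilon$. Achieving $\operatorname{err},\operatorname{con}\le\epsilon$ with probability $1/2$ requires at least $c\,\epsilon^{-c}\log n$ simulations.*

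*(b) Let the sides be identically distributed nondegenerate intervals, with $x_i$ uniform on $Q_i$. Suppose that (H1) holds and that (H2) fails for every $\rho<1$. Achieving $\operatorname{err},\operatorname{con}\le0.1$ with probability $0.9$ requires $2^{\Omega(n)}$ simulations.*

*(c) For the family in (a), there is $c>0$ such that estimating the probability of reaching a target, as a function of $\mathcal X_0$, to $L^2$ error $c$ with probability $1/2$ requires $\Omega(n)$ simulations.*

By (a), the term $\mathrm{poly}(1/\epsilon)\log n$ in Theorem 1 is optimal up to the degree of the polynomial. Part (b) completes the dichotomy. For example, querying a random cell of a fixed grid is exponentially hard, while querying boxes of the same size with uniformly random centers is not. Part (c) shows that Theorem 1 cannot be obtained by learning $F$ itself.

*Proof.* For a Borel set $Z$, consider the system $\dot x=0$, $\dot z=\mathbf 1_Z(x)$, $z(0)=0$, with template $z$ at time $1$. A simulation reveals one bit. Once its random choices are fixed, a learner making $N$ simulations has at most $2^N$ possible outputs. So if no output is acceptable for two members of a family $\mathcal Z$ of sets, success probability $1/2$ requires
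$$N\ge\log|\mathcal Z|-1. \tag{9}$$

(a) Let $\pi\in(0,1/2]$ be the probability that a side lies strictly to the left of $1/2$. By symmetry, it lies strictly to the right with the same probability. Let $k\ge0$ be the largest integer with $\pi^{k+2}>2\epsilon$. Then $c\epsilon^{-c}\le2^k\le n$. Write $u(x)=(\mathbf 1[x_i>1/2])_{i\le k}$, and for each map $f:\{0,1\}^k\to\{k+1,\dots,n\}$ put
$$Z_f=\{x:x_{f(u(x))}>1/2\}.$$
If $f\ne f'$, prescribing the positions of $k+2$ sides relative to $1/2$ ensures that $\mathcal X_0\subseteq Z_f$ and $\mathcal X_0\cap Z_{f'}=\emptyset$. This happens with probability at least $\pi^{k+2}>2\epsilon$. On such a box, an offset below $1$ is an error for $Z_f$, and an offset above $0$ is conservative for $Z_{f'}$. So no output is acceptable for both. By (9), $N\ge2^k\log(n-k)-1$.

(b) As in Proposition 1, compactness gives a nonconstant $h\in L^2(\mu_1)$ that is almost everywhere constant on almost every side. Choose $y$ with $0<\mu_1(h>y)<1$. Let $O_1$ be the set of points near which $h>y$ Lebesgue-almost everywhere, and define $O_0$ likewise with $h\le y$. These sets are open and disjoint. Almost every side has its interior in one of them, and therefore misses the other. So almost every box has a type $u\in\{0,1\}^n$, and each type has probability at most $\theta^n$ for some fixed $\theta<1$.

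Give the types independent fair binary labels. Let $Z$ be the union of the sets $\prod_iO_{u_i}$ with label $1$. A simulation reveals at most one label. On a box of unrevealed type, any offset is an error or is conservative with probability at least $1/2$ over the label. Hence
$$\mathbb E[\operatorname{err}+\operatorname{con}]\ge(1-N\theta^n)/2.$$
For these systems $\operatorname{err}+\operatorname{con}\le1$, because on almost every box the output almost surely equals its supremum. The required guarantee therefore bounds the left side by $0.3$. This gives $N\ge0.4\,\theta^{-n}$.

(c) Assume that $n$ is odd, ignoring one coordinate otherwise. Let $h(x)=\operatorname{sign}(x-1/2)$, which is a fair sign under $\mu_i$ and satisfies $\|A_ih\|_2^2\ge2\pi$. For $\sigma\in\{\pm1\}^n$, put $Z_\sigma=\{x:\sum_i\sigma_ih(x_i)>0\}$. The Efron–Stein component of $A\mathbf 1_{Z_\sigma}$ on $\{i\}$ is $a_n\sigma_iA_ih$, where
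$$a_n=2^{-n}\binom{n-1}{(n-1)/2}\ge c/\sqrt n.$$
If $\sigma$ and $\sigma'$ differ in at least $n/4$ places, then $\|A\mathbf 1_{Z_\sigma}-A\mathbf 1_{Z_{\sigma'}}\|_2^2\ge2\pi na_n^2$, which is bounded below by a positive constant. Greedy packing gives $2^{\Omega(n)}$ sign vectors with this pairwise separation, and (9) applies. □

## 6 Conclusion

For overlapping random boxes, an accurate and tight reachability function of any system can be learned from $O(\log n)$ simulations, and this order is optimal. The regularity needed to generalize across initial sets comes entirely from the distribution of queries.

The result has limitations. As in [1], accuracy means covering most of the probability mass, which does not certify containment of every trajectory. The constants from our proof are large, so the theorem describes scaling and does not yet give a practical tool. The dimension-free term is quasi-polynomial in $m/\epsilon$, and we do not know whether it can be made polynomial. Finally, the proof uses independence of the sides, so it does not cover $n$-dimensional balls.
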